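# Optimal Cutoff Selection for Rare Diseases under Bounded Scale Mixtures of Skew-Normal Distributions: Exact Minimax Exponents and a Critical Cost–Prevalence Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

When a disease is rare, the cost-optimal cutoff of a biomarker lies far in the upper tail of the control distribution. De Paula, Mouriño and Dias Domingues (2026) proved root-$n$ normality of the plug-in cutoff in regular parametric scale mixtures of skew-normal (SMSN) distributions, with the cost–prevalence ratio $r$ held fixed. We determine the best possible performance when $r=n^\beta$.

The controls follow an SMSN law whose unknown location, scale and shape lie in bounded ranges. Its mixing distribution is unknown, with component variances differing by a factor of at most $M>1$. Measured in units of the cost of missing every case, the minimax excess risk tends to $0$ for $\beta<\gamma$ and to $1$ for $\beta>\gamma$. The lower bound holds even with a known case distribution and a monotone likelihood ratio. For $M\ge2$ we have $\gamma=1$. For $M<2$, put $k=2/M-1$. Then $\gamma=1/(1-k)$ if the number of components is bounded by a fixed $m\ge2$, and
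$$\gamma=\frac1{1-E(k)+(1-k^2)K(k)}$$
if it is unrestricted. Here $K$ and $E$ are the complete elliptic integrals.

For $\beta<\gamma$, and for markers whose optimal use removes between 10% and 90% of that cost, we also find the exact exponent of the minimax error of the cutoff. One estimator, which does not use $M$, attains the upper bounds for all $M$ in a prescribed bounded range.

## 1. Introduction

A screening threshold is usually calibrated on a modest number of controls and then applied to a large population with few cases. As the prevalence falls, the acceptable false-positive fraction falls with it, until the threshold must exceed every control observed. Its position then comes from the model. It is therefore important to know how rare a disease a given model can handle.

The optimal threshold equates the likelihood ratio to the cost–prevalence ratio $r$. De Paula et al. (2026) study this equation in the SMSN family of Branco and Dey (2001). For regular parametric submodels with a monotone likelihood ratio (MLR), they prove root-$n$ normality of the plug-in solution. Their theory keeps $r$ fixed, as does the semiparametric theory of Yuan et al. (2020) for the Youden cutoff. Yet the largest gain they report, 63%, occurs at their largest ratio, $r=27$. Minimax bounds for general cost-sensitive classification are available (Kamalaruban and Williamson, 2018), but they do not address extrapolation by a model.

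SMSN models with an unspecified mixing law can be fitted consistently by maximum likelihood (Oh and McLachlan, 2026). For normal scale mixtures with bounded scales, the Hellinger error is parametric up to logarithms (Han et al., 2026). Such a bound does not by itself control relative errors where the density is below $1/n$.

The closest analytic work is that of Brown and Grabovsky (2024), who find the sharp power law for extrapolating completely monotone functions. They measure the error against the size of the functions on the observed interval, whereas a cutoff requires accuracy relative to a vanishing tail. Jung and Gao (2026) compare integrated distances sharply for Gaussian location mixtures. De Valk (2016) approximates quantiles beyond the sample under a tail-limit assumption. To our knowledge, the minimax behaviour of the SMSN cutoff for growing $r$ has not been determined.

We take $n$ observations per group, let $r=n^\beta$, and use the bounded classes of Section 2. The paper makes three contributions.

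First, we locate a critical exponent $\gamma$ (Theorem 6.2). Below it, the excess risk vanishes uniformly. Above it, no procedure has asymptotically smaller worst-case excess risk than declaring everybody healthy. We have $\gamma>1$ exactly when the variance ratio $M$ is below two. The value two is familiar from heteroscedastic mixture detection (Cai et al., 2011).

Second, for markers with non-extreme optimal risk, we show that the minimax error of the cutoff is $n^{-\rho(\beta)+o(1)}$ for $\beta<\gamma$, with $\rho$ explicit (Theorem 6.3). The root-$n$ rate is lost for every $\beta>0$, already in the five-parameter skew-contaminated normal model. For unrestricted mixing and $M<2$ there is a second transition, at some $\beta_0<1$. The exponent is that of $\sqrt{r/n}$ up to $\beta_0$ and is strictly better afterwards.

Third, these upper bounds are attained without knowledge of $M$, the location, the scale or the shape. The estimator selects the narrowest mixing law with nearly maximal likelihood.

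Section 2 defines the distributions and Section 3 the decision problem. Section 4 treats exponential sums. Section 5 converts Hellinger accuracy into relative accuracy in the tails. Section 6 proves the minimax theorems, and Section 7 concludes.

## 2. Scale mixtures of skew-normal distributions

### 2.1 Definition and model classes

For a finite signed measure $H$ with compact support in $(0,\infty)$, put
$$f_{\xi,\alpha,H}(x)=\int 2\sqrt u\,\phi\big(\sqrt u(x-\xi)\big)\,\Phi\big(\alpha\sqrt u(x-\xi)\big)\,dH(u).$$
If $H$ is a probability measure, this is the density of $X=\xi+W/\sqrt U$, where $W\sim\mathrm{SN}(0,1,\alpha)$ and $U\sim H$ are independent. The scale parameter is absorbed into $H$.

Fix $A\ge2$ and $m\in\{2,3,\dots\}\cup\{\infty\}$, and write $L=\log n$. For $1\le M\le A$, the **control class** $\mathcal F_m(M)$ consists of the densities such that

- $|\xi|\le A$ and $|\alpha|\le A$;
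- $H$ is supported in $[v/M,v]$ for some $v\in[1/A,A]$;
- $H$ has at most $m$ support points, with no restriction if $m=\infty$.

Thus $M=1$ gives the skew-normal model, and $m=2$ gives the skew-contaminated normal model. The **case class** $\mathcal G$ is $\mathcal F_\infty(A)$ with the location bound relaxed to $|\xi|\le L$.

We write $h^2(f,g)=\int(\sqrt f-\sqrt g)^2$. Constants $C$ may change between occurrences and may depend on fixed parameters, but not on $n$ or on the unknown densities. Statements are for sufficiently large $n$.

### 2.2 Basic properties

Let $\ell_\alpha(y)=y$ if $\alpha y\ge0$, and $\ell_\alpha(y)=(1+\alpha^2)y$ otherwise.

**Lemma 2.1 (Uniform bounds).** *Let $f\in\mathcal G$, $y=x-\xi$ and $\bar u(x)=\mathbb E(U\mid X=x)$.*

*(a) We have $e^{-C(1+y^2)}\le f(x)\le Ce^{-y^2/C}$. Also, $f$ is entire and bounded by $C$ on the strip $|\operatorname{Im}x|\le1$.*

*(b) We have $|f^{(j)}(x)|\le C_j(1+|y|)^jf(x)$ and $|\partial_\xi\log f|+|\partial_\alpha\log f|\le C(1+y^2)$.*

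*(c) Uniformly in $x$, $-(\log f)'(x)=\bar u(x)\ell_\alpha(y)+O(1)$.*

*Proof.* For a single component, use the explicit density and the Mills-ratio estimate $\phi(w)/\Phi(w)=\max(-w,0)+O(1)$. The resulting bounds are uniform over $u\in[A^{-2},A]$ and $|\alpha|\le A$. Integrating over $H$ gives the claims. ∎

**Lemma 2.2 (Reduction to the symmetric density).** *For $\alpha\ge0$, $y>0$ and signed $H$,*
$$f_{0,\alpha,H}(-y)=\frac2\pi\int_0^{\pi/2}f_{0,0,H}\Big(y\sqrt{1+\alpha^2/\sin^2\theta}\Big)\,d\theta,$$
$$f_{0,\alpha,H}(y)=2f_{0,0,H}(y)-f_{0,\alpha,H}(-y).$$

*Proof.* Use $\Phi(w)+\Phi(-w)=1$ and the formula of Craig (1991), $\Phi(-w)=\pi^{-1}\int_0^{\pi/2}e^{-w^2/(2\sin^2\theta)}d\theta$ for $w\ge0$. ∎

**Lemma 2.3 (Stability of location and shape).** *Consider sequences $f=f_{\xi,\alpha,H}$ and $g=f_{\tilde\xi,\tilde\alpha,\tilde H}$ in $\mathcal F_\infty(A)$ with $h(f,g)\to0$. Then $|\xi-\tilde\xi|+|\alpha-\tilde\alpha|\to0$. If $\alpha$ stays away from zero, this quantity is $O(h(f,g))$.*

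*Proof.* The characteristic function of $X-\xi$ has real part $\mathbb Ee^{-t^2/(2U)}>0$. If one law had two locations $\xi\ne\tilde\xi$, the two real parts would have opposite signs at $t=\pi/(\xi-\tilde\xi)$. Hence $\xi$ is identifiable. So is $\alpha$, because $F(\xi)=1/2-b/\pi$ with $b=\arctan\alpha$. Compactness gives the first claim.

For the second, define
$$\Psi_f(y)=\mathbb E(X-y)-\mathbb E|X-y|\cos(\pi F(y)).$$
We have
$$\mathbb E|X-\xi|=\sqrt{2/\pi}\,\mathbb EU^{-1/2},\qquad \mathbb E(X-\xi)=\mathbb E|X-\xi|\sin b,\qquad f(\xi)=\mathbb EU^{1/2}/\sqrt{2\pi}.$$
Therefore $\Psi_f(\xi)=0$ and
$$\Psi_f'(\xi)=\frac{2b}\pi\sin b-1+\mathbb EU^{1/2}\,\mathbb EU^{-1/2}\cos b\ \ge\ \sin|b|\Big(\frac{2|b|}\pi-\tan\frac{|b|}2\Big).$$
The right side is positive for $0<|b|<\pi/2$.

On $[-A,A]$, the derivative $\Psi_f''$ is uniformly bounded, and $|\Psi_f-\Psi_g|\le Ch$ by Cauchy–Schwarz. Since $\Psi_g(\tilde\xi)=0$ and $\tilde\xi-\xi\to0$, Taylor's formula gives $|\tilde\xi-\xi|\le Ch$. The formula for $F(\xi)$ then gives $|\tilde\alpha-\alpha|\le Ch$. ∎

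## 3. Diagnostic model and notation

### 3.1 Misclassification risk

We observe independent samples of size $n$ from $f_0\in\mathcal F_m(M)$ and from $f_1\in\mathcal G$. A subject is declared diseased when the marker exceeds a threshold $c\in\mathcal C=[0,2L]$.

Let $\lambda_0,\lambda_1$ be the costs of a false positive and a false negative, and let $\pi_0,\pi_1$ be the known class prevalences. We assume that
$$r=\frac{\lambda_0\pi_0}{\lambda_1\pi_1}=n^\beta,\qquad\beta>0.$$
Divided by $\lambda_1\pi_1$, the expected cost is
$$R(c)=r\bar F_0(c)+F_1(c),\qquad \bar F_0=1-F_0.$$
Write $R^*=\min_{\mathcal C}R$ and $\Lambda=f_1/f_0$. Declaring everybody healthy has risk one, and $R(2L)=1+o(1)$ uniformly.

Let $\mathcal P_n$ be the set of pairs with $0.1\le R^*\le0.9$. These are the markers that are useful but imperfect at the given prevalence.

**Lemma 3.1 (Localisation of the cutoff).** *If $0.05\le R^*\le0.95$, the minimiser $c^*$ of $R$ is unique, and*
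$$|c^*-\xi_1|\le C,\qquad c^*\asymp\sqrt L,\qquad rf_0(c^*)=f_1(c^*)\asymp1.$$
*For each fixed $D>0$, we have $(\log\Lambda)'\asymp\sqrt L$ on $[-D,\xi_1+D]$.*

*Proof.* Take any minimiser $c^*$. From $F_1(c^*)\le0.95$ and $r\bar F_0(c^*)\le1$, Lemma 2.1(a) gives $\sqrt L/C\le c^*\le\xi_1+C$.

By Lemma 2.1(c), $r\bar F_0(c^*+1)\to0$. Hence $F_1(c^*+1)\ge0.05-o(1)$, so $c^*\ge\xi_1-C$. The minimiser is interior, so $rf_0(c^*)=f_1(c^*)\asymp1$. This forces $c^*\le C\sqrt L$.

Lemma 2.1(c) now gives the estimate for $(\log\Lambda)'$, and uniqueness follows. ∎

Thus MLR holds automatically on the relevant range for pairs in $\mathcal P_n$. Our two performance criteria are
$$\mathcal E_n=\inf_{\tilde c}\sup_{\mathcal F_m(M)\times\mathcal G}\mathbb E\{R(\tilde c)-R^*\},\qquad \mathcal D_n=\inf_{\tilde c}\sup_{\mathcal P_n}\mathbb E|\tilde c-c^*|,$$
where $\tilde c$ ranges over all estimators with values in $\mathcal C$.

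### 3.2 Plug-in estimation

Consider the members of $\mathcal F_m(A)$ whose control log-likelihood is within $L^4$ of the maximum over that class. Let $\hat M$ be the least $M'$ for which one of them belongs to $\mathcal F_m(M')$, and let $\hat f_0$ be such a member. Let $\hat f_1$ maximise the case likelihood over $\mathcal G$. Finally, let $\hat c$ minimise the fitted risk $\hat R$ over $\mathcal C$.

These extrema exist by compactness, and we take measurable selections. Choosing the least complex law compatible with the data follows Donoho (1988).

### 3.3 The exponents

For $0\le a\le\kappa$ and $0<\kappa<1$, define
$$I_\kappa(a)=\int_0^a\frac{(a^2-t^2)\,dt}{\sqrt{(\kappa^2-t^2)(1-t^2)}},$$
$$J_\kappa(a)=\int_0^\kappa\frac{(a^2-t^2)\,dt}{\sqrt{(\kappa^2-t^2)(1-t^2)}}=E(\kappa)-(1-a^2)K(\kappa).$$
Here $K$ and $E$ are the complete elliptic integrals of the first and second kinds, written as functions of the modulus.

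Let $M>1$ and $k=\max(2/M-1,0)$. **If $m<\infty$ or $M\ge2$**, set
$$\gamma=\frac1{1-k},\qquad \rho(\beta)=\frac{1-\beta+\beta k}2.\tag{1}$$
**If $m=\infty$ and $M<2$**, set
$$\gamma=\frac1{1-J_k(k)},\qquad \rho(\beta)=\frac{1-\beta+\beta I_k(a_\beta)}2,\tag{2}$$
where
$$\beta_0=\frac1{1+K(k)-E(k)},\qquad a_\beta=\begin{cases}0,&0\le\beta\le\beta_0,\\[2pt] \sqrt{(\beta_0^{-1}-\beta^{-1})/K(k)},&\beta_0<\beta<\gamma.\end{cases}$$

In the last range, $0<a_\beta<k$ and $\beta\{1-J_k(a_\beta)\}=1$. Hence $2\rho=\beta\{I_k(a_\beta)-J_k(a_\beta)\}>0$ there. Since also $I_\kappa(a)\le a$, we have $0<\rho(\beta)<1/2$ for $0<\beta<\gamma$ in all cases, and $\rho(0)=1/2$.

*Table 1. Critical exponents, rounded to two decimals.*

| $M$ | $\beta_0$ for $m=\infty$ | $\gamma$ for $m=\infty$ | $\gamma$ for $m<\infty$ |
|---|---|---|---|
| $10/9$ | 0.58 | 2.26 | 5 |
| $4/3$ | 0.82 | 1.25 | 2 |
| $3/2$ | 0.92 | 1.10 | 1.5 |
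| $\ge2$ | – | 1 | 1 |

## 4. Exponential sums

With $t=x^2/4$ and $p=2u-1$, the Gaussian kernel $e^{-ux^2/2}$ becomes $e^{-t}e^{-pt}$. For $M<2$, precisions in $[1/M,1]$ correspond to $p\in[k,1]$. Throughout this section $0<k<1$.

The tools are classical: orthogonal Müntz systems (Borwein et al., 1994) and Green potentials with an external field (Saff and Totik, 1997). We prove the versions that we need.

### 4.1 An interpolation inequality

Given $p_1,\dots,p_N\ge k$, with repetitions allowed, put
$$B(w)=\prod_{j=1}^N\frac{w-p_j}{w+p_j}.$$
Each factor has modulus one on the imaginary axis and at most one to its right. On the line $\operatorname{Re}w=-a$, with $0<a<k$, its modulus lies between $1$ and $(p_j+a)/(p_j-a)$. Every partial product is therefore bounded by $1/|B(a)|$ on that line.

Write $\|d\|_a^2=\int_0^\infty e^{2az}|d(z)|^2dz$, so that $\|\cdot\|_0$ is the $L^2$ norm.

**Lemma 4.1 (Weighted interpolation).** *Let $0<a<k$ and $d(z)=\int e^{-\zeta z}d\sigma(\zeta)$, where $\sigma$ is a complex measure with compact support in $\operatorname{Re}\zeta\ge(a+k)/2$. Then*
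$$\|d\|_a\le\frac{C}{|B(a)|}\Big(N\|d\|_0+\int|B|\,d|\sigma|\Big),\tag{3}$$
$$\Big|\int\frac{B(\zeta)}{\zeta+1}\,d\sigma(\zeta)\Big|\le\|d\|_0,\tag{4}$$
*where $C$ depends only on $a$ and $k$.*

*Proof.* Let $B_j$ be the product of the first $j$ factors. Let $\chi_j$ and $q_\zeta$ be the functions with Laplace transforms
$$\hat\chi_j(w)=\frac{\sqrt{2p_j}\,B_{j-1}(w)}{w+p_j},\qquad \hat q_\zeta(w)=\frac{B(w)}{w+\zeta}.$$
Telescoping gives $\sum_j\hat\chi_j(w)\hat\chi_j(\zeta)=\{1-B(w)B(\zeta)\}/(w+\zeta)$. Inverting in $w$ and integrating in $\zeta$, we obtain
$$d=\sum_j\Big(\int_0^\infty d(z)\chi_j(z)\,dz\Big)\chi_j+\int B(\zeta)q_\zeta\,d\sigma(\zeta).$$
Plancherel's identity on $\operatorname{Re}w=0$ gives $\|\chi_j\|_0=1$. On $\operatorname{Re}w=-a$ it gives $\|\chi_j\|_a+\|q_\zeta\|_a\le C/|B(a)|$. This proves (3).

The integral in (4) equals $\int_0^\infty d(z)q_1(z)\,dz$, and $\|q_1\|_0^2=1/2$. ∎

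### 4.2 Choice of the zeros

Fix $\kappa\in[k,1)$ and $a\in(0,\kappa]$, and write $I=I_\kappa(a)$ and $J=J_\kappa(a)$. Define a positive measure on $[\kappa,1]$ and its potential by
$$d\nu(t)=\frac{(t^2-a^2)\,dt}{\pi\sqrt{(t^2-\kappa^2)(1-t^2)}},\qquad G(w)=\int\log\Big|\frac{w+t}{w-t}\Big|\,d\nu(t).$$
For large $T$, let $N=\lfloor T\nu([\kappa,1])\rfloor+1$. Choose the zeros $1=p_1>\dots>p_N\ge\kappa$ by $\nu([p_j,1])=(j-1)/T$.

**Lemma 4.2 (The potential and its discretisation).**

*(a) The function $G$ is continuous, $G(p)=p-J$ on $[\kappa,1]$, and*
$$G'(p)=1+\frac{p^2-a^2}{\sqrt{(\kappa^2-p^2)(1-p^2)}},\qquad 0<p<\kappa.$$
*In particular, $G(a)=a-I$.*

*(b) Uniformly on compact subsets of $\operatorname{Re}w>0$, we have $\log|B(w)|\le-TG(w)+o(T)$. Equality holds on such subsets that avoid $[\kappa,1]$.*

*(c) For each $j$, $\prod_{i\ne j}|(p_j+p_i)/(p_j-p_i)|\le e^{T(p_j-J)}$.*

*Proof.* (a) The density of $\nu$ is in $L^{3/2}$, so $G$ is continuous. Substituting $y=t^2$ gives
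$$G'(p)=\frac1\pi\int_{\kappa^2}^1\frac{y-a^2}{y-p^2}\,\frac{dy}{\sqrt{(y-\kappa^2)(1-y)}},$$
as a principal value if $\kappa<p<1$. Under this arcsine law, the mean of $1/(y-p^2)$ is $\{(\kappa^2-p^2)(1-p^2)\}^{-1/2}$ for $p<\kappa$, and is zero for $\kappa<p<1$. Now integrate from $G(0)=0$.

(b) The measures $T^{-1}\sum_j\delta_{p_j}$ converge weakly to $\nu$. Away from $[\kappa,1]$ the kernel of $G$ is continuous, which gives the equality. For the inequality, truncate the kernel from above and pass to the limit. The truncated potentials increase to $G$, uniformly on compact sets by Dini's theorem.

(c) The function $t\mapsto\log|(p_j+t)/(p_j-t)|$ is nonnegative and increases as $t$ approaches $p_j$. Its value at $p_i$ is therefore at most $T$ times its $\nu$-integral between $p_i$ and the next zero towards $p_j$. These intervals do not overlap, so the sum over $i\ne j$ is at most $TG(p_j)$. ∎

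**Lemma 4.3 (An extremal sum).** *Suppose that $\kappa>k$, and put $p_0=k$. There is a real sum $S(z)=\sum_{j=0}^Nb_je^{-p_jz}$ with the following properties as $T\to\infty$.*

*(a) We have $\|S\|_0+\sup_{z\ge0}|S(z)|\le C$, and $|b_j|\le Ce^{T(p_j-J)}$ for $j\ge1$.*

*(b) If $a=\kappa$, then $e^{T(k-J)}\le b_0\le e^{T(1-J)}$.*

*(c) If $a<k$, then $0<b_0\le e^{T(k-J)}$ and*
$$|S(z)|\le e^{T(a-I)-az+o(T)}\quad\text{uniformly in }z\ge0,$$
*with equality at some $z_T=T+o(T)$.*

*Proof.* Let $S$ have Laplace transform
$$\hat S(w)=\pm\frac{B(w)}{(w-1)(w+k)},$$
with the sign chosen to make $b_0$ positive. There is no pole at $1$, since $p_1=1$.

On the imaginary axis, $|\hat S(iy)|\le C/(1+y^2)$, which gives the norm bounds. The $b_j$ are the residues, so Lemma 4.2(c) completes (a).

Also $b_0=1/\{(1+k)|B(k)|\}=e^{TG(k)+o(T)}$. If $a=\kappa$, then $0<G'<1$ on $(k,\kappa)$, so $k-J<G(k)<1-J$. If $a<k$, then $G'>1$ there, so $G(k)<k-J$. This proves the bounds on $b_0$.

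For fixed $b\in(0,k)$, Laplace inversion along $\operatorname{Re}w=-b$ gives
$$|S(z)|\le Ce^{-bz}/|B(b)|=e^{TG(b)-bz+o(T)}.\tag{5}$$
Taking $b=a$ proves the upper bound in (c).

Conversely, $|\int_0^\infty e^{az}S(z)\,dz|=|\hat S(-a)|=e^{TG(a)+o(T)}$. Fix $\delta\in(0,1)$. Since $G'(a)=1$, a small $\theta>0$ satisfies
$$G(a+\theta)-\theta(1+\delta)<G(a),\qquad G(a-\theta)+\theta(1-\delta)<G(a).$$
By (5) with $b=a\pm\theta$, the region $|z-T|>\delta T$ contributes an exponentially smaller amount to the integral. Hence $e^{az}|S(z)|\ge e^{TG(a)+o(T)}$ at some point with $|z-T|\le\delta T$. Let $\delta$ decrease slowly to zero. ∎

## 5. From Hellinger distance to relative accuracy in the tails

Following Donoho and Liu (1991), we bound a Hellinger modulus of continuity. Let $M>1$. Consider sequences $f=f_{\xi,\alpha,H}$ and $g=f_{\tilde\xi,\tilde\alpha,\tilde H}$ in $\mathcal F_m(M)$, and points $x_n$, such that
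$$h^2(f,g)\le n^{-1+o(1)},\qquad \max(f,g)(x_n)=n^{-\beta+o(1)}.\tag{6}$$
By Lemma 2.1, $|x_n|=O(\sqrt L)$, and $|x_n|\asymp\sqrt L$ if $\beta>0$. The *tail beyond $x_n$* means $[x_n,\infty)$ if $x_n>0$, and $(-\infty,x_n]$ otherwise.

### 5.1 Nearly symmetric densities

**Lemma 5.1 (Tail comparison near symmetry).** *Let $1<M<2$ and $0<\beta<\gamma$, with $\beta>\beta_0$ if $m=\infty$. If (6) holds and $\alpha,\tilde\alpha\to0$, then the integral of $|f-g|$ over the tail beyond $x_n$ is at most $n^{-\beta-\rho(\beta)+o(1)}$.*

*Proof.* **Normalisation.** Let $H$ and $\tilde H$ be supported in $[v/M,v]$ and $[\tilde v/M,\tilde v]$. Interchange $f$ and $g$ if necessary so that $v\le\tilde v$. After a bounded affine change of variable, $v=1$ and $\tilde\xi=0$. Lemma 2.3 gives $\xi\to0$.

The laws $\mu$ and $\tilde\mu$ of $p=2u-1$ are supported in $[k,1]$ and $[k,P]$ respectively, where $P=2A^2$. Put
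$$t=x^2/4,\qquad t_n=x_n^2/4,\qquad Q(t)=\int e^{-(1+p)t}\,d(\mu+\tilde\mu)(p).$$
Then $\max(f,g)(x)=n^{o(1)}Q(t)$ uniformly for $t=O(L)$. Since $Q(t)\ge e^{-2t}$, we have $t_n\ge\beta L/2-o(L)$. Set
$$s=\min(\beta L/2,\,t_n-1)=\beta L/2+o(L),\qquad z_0=t_n-s\ge1,$$
and let $d\tau=e^{-(1+p)z_0}\,d(\mu+\tilde\mu)$. Then
$$\int e^{-ps}d\tau=e^{-s}n^{o(1)},\qquad \sup_{0\le z\le s}e^{2z}Q(z_0+z)\le n^{o(1)}.\tag{7}$$
The second bound holds at both endpoints, and extends between them by convexity.

**Representation by exponentials.** Each component density of $f$ or $g$ has the form
$$e^{-(1+p)t}\{\psi_0(t)+x\psi_1(t)\},$$
with $\psi_0,\psi_1$ entire. We have $\xi,\alpha,\tilde\alpha\to0$, and $|\Phi(w)|\le Ce^{|w|^2}$ on $\mathbb C$. Hence there are positive numbers $\eta\to0$ such that $|\psi_i(t)|\le Ce^{\eta|t|}$ on $\mathbb C$, uniformly over components.

Cauchy's estimates give $|\psi_i^{(j)}(0)|\le C(e\eta)^j$. Therefore
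$$\psi_i(t)=\frac1{2\pi \mathrm i}\oint_{|w|=3\eta}e^{wt}\sum_{j\ge0}\frac{\psi_i^{(j)}(0)}{w^{j+1}}\,dw$$
is a mixture of the functions $e^{wt}$ with total variation at most $C$. For the components of $g$, the function $\psi_0$ is the constant $\sqrt{u/(2\pi)}$, and we represent it by a point mass at $w=0$ instead.

With $z=t-z_0$, we obtain
$$f(x)-g(x)=e^{-z}\{d_0(z)+xd_1(z)\},\qquad d_i(z)=\int e^{-\zeta z}d\sigma_i(\zeta).$$
Since $\eta z_0=o(L)$, every product $B$ of Section 4 satisfies
$$\int|B|\,d|\sigma_i|\le n^{o(1)}\int\sup_{|\zeta-p|\le3\eta}|B(\zeta)|\,d\tau(p).\tag{8}$$
The same bound holds separately for the contributions of $f$ and $g$, each with its own part of $\tau$.

For $z\ge0$ we have $|x|\ge2$. Taking even and odd parts in $x$, and using (7) and $|f-g|^2\le4\max(f,g)(\sqrt f-\sqrt g)^2$, we get
$$\int_0^s|d_i(z)|^2dz\le n^{-1+o(1)}.$$
For $0<a<k$, put $Y=\|d_0\|_a+\|d_1\|_a$, which is finite. It follows that
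$$\|d_i\|_0\le n^{-1/2+o(1)}+e^{-as}Y.\tag{9}$$

**Choice of $B$.** We shall choose $a$, a constant $I>0$ and a product $B$ with $O(L)$ zeros such that
$$\frac1{|B(a)|}=e^{s(a-I)}n^{o(1)},\qquad \int|B|\,d|\sigma_i|\le n^{o(1)}\big(n^{-1/2}+\|d_0\|_0\big).\tag{10}$$

Suppose first that $m<\infty$. Take any fixed $a\in(0,k)$, and put $I=a$. At each of the at most $2m$ support points of $\tau$, place a zero of multiplicity $\lceil L/\sqrt{\log(1/\eta)}\rceil$. There are $o(L)$ zeros, and $|B|\le1/n$ within distance $3\eta$ of each of them. So (8) gives (10).

Suppose now that $m=\infty$. Use Section 4.2 with $\kappa=k$, $a=a_\beta$ and $T=s$. Then $I=I_k(a_\beta)$ and $s(1-J)=L/2+o(L)$. Lemma 4.2 gives the first part of (10). It also bounds the right side of (8) by $n^{o(1)}\int e^{-sG}d\tau$.

Let $\delta\to0$ slowly enough that $B(p)=e^{-sG(p)}n^{o(1)}$ uniformly on $[1+\delta,P]$. On $[k,1+\delta]$ we have $G(p)=p-J+o(1)$, so (7) gives
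$$\int_{[k,1+\delta]}e^{-sG}d\tau\le e^{-s(1-J)}n^{o(1)}=n^{-1/2+o(1)}.\tag{11}$$

Only $g$ has components with $p>1+\delta$. Their contribution to $\sigma_0$ is the negative measure $-\sqrt{u/(2\pi)}\,d\tau$, and $B$ is positive on this range. Their terms in (4) therefore have a common sign. All other terms are controlled by (11). Consequently
$$\int_{(1+\delta,P]}B\,d\tau\le C\|d_0\|_0+n^{-1/2+o(1)}.$$
This completes the proof of (10).

**Conclusion.** Combining (3), (9) and (10) gives
$$Y\le e^{s(a-I)}n^{o(1)}\big(n^{-1/2}+e^{-as}Y\big).$$
Since $I>0$, the last term can be absorbed on the left. Thus $Y\le e^{s(a-I)}n^{-1/2+o(1)}$. By Cauchy–Schwarz,
$$\int_{|x|\ge|x_n|}|f-g|\,dx\le C\int_s^\infty e^{-z}(|d_0|+|d_1|)\,dz\le Ce^{-(1+a)s}Y\le n^{-(1+\beta+\beta I)/2+o(1)}.$$
This is the claim for $m=\infty$. For $m<\infty$, let $a\uparrow k$. ∎

### 5.2 Arbitrary skewness

**Proposition 5.2 (Relative accuracy in the tails).** *Let $1<M\le A$ and $0\le\beta<\gamma$. If (6) holds, then*
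$$\big|\log\{f(x_n)/g(x_n)\}\big|\le n^{-\rho(\beta)+o(1)}.$$

*Proof.* By Lemma 2.1(b), every fixed derivative of $f-g$ is at most $n^{-\beta+o(1)}$ in modulus on $[x_n-1,x_n+1]$. On a unit interval, the Gagliardo–Nirenberg inequality (Nirenberg, 1959) states that
$$\|d\|_{L^\infty}\le C_j\Big(\|d\|_{L^1}+\|d\|_{L^1}^{j/(j+1)}\|d^{(j)}\|_{L^\infty}^{1/(j+1)}\Big).$$
As $j$ is arbitrary, it suffices to bound $\int|f-g|$ by $n^{-\beta-\rho(\beta)+o(1)}$ on a unit interval with endpoint $x_n$.

Cauchy–Schwarz bounds this integral by $n^{-(1+\beta)/2+o(1)}$. That settles every case with $\rho(\beta)=(1-\beta)/2$. In the remaining cases, $M$ and $\beta$ are as in Lemma 5.1. Passing to subsequences, we may assume that $\alpha$ converges. If the limit is zero, Lemmas 2.3 and 5.1 finish the proof.

Otherwise, reflect if necessary so that the limit is positive. Replace $g$ by $f_{\xi,\alpha,\tilde H}$. By Lemmas 2.3 and 2.1(b), this moves $g$ by $O(h)$ in Hellinger distance and changes $\log g(x_n)$ by $O(Lh)$. Both changes are harmless because $\rho\le1/2$. Translate so that $\xi=0$.

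Let $f^\circ=f_{0,0,H}$ and $g^\circ=f_{0,0,\tilde H}$. They arise from $f$ and $g$ by randomising the sign, so $h(f^\circ,g^\circ)\le h(f,g)$. Put $x^\circ=x_n$ if $x_n>0$, and $x^\circ=\sqrt{1+\alpha^2}\,|x_n|$ otherwise. By the Mills-ratio estimate, (6) holds for $f^\circ$, $g^\circ$ and $x^\circ$.

By Lemma 2.2, the integral of $|f-g|$ over the tail beyond $x_n$ is at most $3\int_{x^\circ}^\infty|f^\circ-g^\circ|$. Lemma 5.1 gives the required bound. ∎

### 5.3 Accuracy of the fitted densities

The next proof is a standard bracketing argument; compare Wong and Shen (1995).

**Lemma 5.3 (Likelihood bounds).** *Uniformly over the model, there is an event $\Omega_n$ of probability at least $1-e^{-L^4/2}$ on which $\hat f_0\in\mathcal F_m(M)$ and $h^2(\hat f_i,f_i)\le4L^4/n$ for $i=0,1$.*

*Proof.* Cover $[-2L,2L]$ by $O(L)$ unit intervals. On each of them, Lemma 2.1(a) allows any $g\in\mathcal G$ to be approximated within $n^{-3}$ by a Taylor polynomial of degree $O(L)$, with bounded coefficients rounded to multiples of $n^{-4}$. Outside this range, use the Gaussian envelope. We obtain at most $e^{CL^3}$ functions $\bar g$ such that each $g\in\mathcal G$ has one with $g\le\bar g$ and $\int(\bar g-g)\le n^{-2}$.

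Consider a sample from $f\in\mathcal G$, with log-likelihood $\mathcal L$. For such a pair $g,\bar g$,
$$\mathbb Ee^{\mathcal L(\bar g)-\mathcal L(f)}\le e,\qquad \mathbb Ee^{\{\mathcal L(\bar g)-\mathcal L(f)\}/2}\le e^{1-nh^2(f,g)/2}.$$
By Markov's inequality and a union bound, the following hold outside an event of probability $e^{CL^3-L^4}$:

- no $g\in\mathcal G$ has $\mathcal L(g)>\mathcal L(f)+L^4$;
- every $g\in\mathcal G$ with $\mathcal L(g)\ge\mathcal L(f)-L^4$ has $h^2(f,g)\le4L^4/n$.

Apply this to both samples. The first property makes $f_0$ a candidate in Section 3.2, so $\hat M\le M$. The second gives the Hellinger bounds. ∎

## 6. Minimax theory for the optimal cutoff

### 6.1 Two indistinguishable control populations

Let $1<M<2$, and fix any $\alpha\in[0,A]$. Write $f_\sigma=f_{0,\alpha,\sigma}$ and $f_*=f_{\delta_1}$.

Let $S(z)=\sum_j b_je^{-p_jz}$ be either a sum from Lemma 4.3 or the single term $e^{-kz}$. Put $u_j=(1+p_j)/2$, so that $u_0=1/M$. For $z_0\ge0$ and $w\ge0$, define
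$$\varepsilon=n^{-1/2}L^{-2},\qquad \sigma=\varepsilon\sum_jb_je^{-p_jz_0}u_j^{-1/2}\delta_{u_j},$$
$$H_\pm=\sigma_\pm+w\delta_{u_0}+(1-w-\|\sigma_\pm\|)\,\delta_1,\qquad f_\pm=f_{H_\pm}.$$
Here $\sigma_\pm$ are the positive and negative parts of $\sigma$, and $\|\cdot\|$ is the total variation norm. With $t=x^2/4$,
$$f_{0,0,\sigma}(x)=\frac{\varepsilon}{\sqrt{2\pi}}e^{-t}S(t+z_0),\qquad f_+-f_-=f_\sigma-\sigma(\mathbb R)f_*.\tag{12}$$

**Lemma 6.1 (Indistinguishability).** *If $w+\|\sigma\|\to0$, then $f_\pm\in\mathcal F_\infty(M)$, and $f_\pm\in\mathcal F_2(M)$ when $S(z)=e^{-kz}$. Moreover $|\sigma(\mathbb R)|\le C\varepsilon$, and the total variation distance between samples of size $n$ from $f_+$ and $f_-$ tends to zero.*

*Proof.* Membership is immediate. By (12) and the norm bounds on $S$,
$$V:=\int_0^\infty\frac{f_{0,0,\sigma}^2}{\phi}\,dx=\frac{\varepsilon^2}{\sqrt{2\pi}}\int_0^\infty\frac{S(t+z_0)^2}{\sqrt t}\,dt\le C\varepsilon^2.$$
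The first identity of Lemma 2.2, with Cauchy–Schwarz, gives $\int_{-\infty}^0f_\sigma^2/f_*\le V$. For $x>0$ we have $f_*(x)\ge\phi(x)\ge f_*(-x)$, so the second identity gives $\int_0^\infty f_\sigma^2/f_*\le10V$.

Hence $|\sigma(\mathbb R)|=|\int f_\sigma|\le C\varepsilon$. Since $f_\pm\ge f_*/2$, we conclude that $h^2(f_+,f_-)\le C\varepsilon^2=o(1/n)$. ∎

### 6.2 The critical cost–prevalence ratio

**Theorem 6.2 (Threshold for the excess risk).** *Let $1<M\le A$, $2\le m\le\infty$ and $r=n^\beta$, with $\gamma$ given by (1) or (2).*

1. *If $0<\beta<\gamma$, then $\mathcal E_n\to0$, and $\hat c$ attains this limit.*
2. *If $\beta>\gamma$, then $\mathcal E_n\to1$. The lower bound persists when $f_1$ is a known skew-normal density, the control location and a prescribed shape $\alpha\in[0,A]$ are known, and $(\log\Lambda)'>0$ on all of $\mathbb R$.*

*Proof.* **Upper bound.** Fix $\beta'\in(\beta,\gamma)$. Uniformly over the model and over $\Omega_n$,
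$$\sup\big\{|\hat f_0(x)/f_0(x)-1|:\ \max(f_0,\hat f_0)(x)\ge n^{-\beta'}\big\}\to0.\tag{13}$$
Indeed, a sequence violating (13) would have a subsequence satisfying (6) with some exponent in $[0,\beta']$. This would contradict Proposition 5.2.

By Lemma 2.1(a), the remaining points carry mass $O(\sqrt L\,n^{-\beta'})=o(1/r)$ under either density. Also $\sup|\hat F_1-F_1|\to0$. Therefore
$$|\hat R(c)-R(c)|\le o(1)\{1+R(c)\}\quad\text{uniformly in }c.\tag{14}$$
As $R^*\le1+o(1)$, the excess risk of $\hat c$ tends to zero on $\Omega_n$. The complement of $\Omega_n$ contributes at most $(r+1)e^{-L^4/2}$.

**Construction for the lower bound.** The choice $c=2L$ shows that $\mathcal E_n\le1+o(1)$. If $M\ge2$, restrict to $\mathcal F_2(M')$, with $M'<2$ so close to $2$ that its critical exponent is below $\beta$. We may thus assume $M<2$.

If $m=\infty$, choose $\kappa\in(k,1)$ so that $J=J_\kappa(\kappa)$ satisfies $\beta(1-J)>1$, and take $S$ from Lemma 4.3 with $a=\kappa$. If $m<\infty$, put $\kappa=1$, $J=k$ and $S(z)=e^{-kz}$. In both cases set
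$$T=\frac L{2(1-J)},\qquad \lambda=2\beta(1-J)-2>0,\qquad \tau_-=1+\frac\lambda{1+\kappa},\qquad \tau_+=1+\frac\lambda{1+k}.$$
Then $r=e^{(2+\lambda)T}$ and $1<\tau_-<\tau_+$.

Use Section 6.1 with $z_0=0$ and $w=e^{(1+k)\tau_-T}/r\le e^{-(1-k)T}$. The coefficient bounds give $\|\sigma\|=O(1/L)$, so Lemma 6.1 applies. They also give
$$\varepsilon|b_j|\le CL^{-2}e^{-T(1-p_j)}\quad(j\ge1),\qquad \varepsilon b_0\ge L^{-2}e^{-T(1-k)}.$$
Hence, for $t\ge T$,
$$r\int_{\{u>u_0\}}e^{-2ut}\,dH_\pm(u)\le Ce^{-(1+\kappa)(t-\tau_-T)}.\tag{15}$$
The atom at $u_0$ satisfies
$$rH_-(\{u_0\})e^{-2u_0t}=e^{-(1+k)(t-\tau_-T)},\qquad rH_+(\{u_0\})e^{-2u_0t}\ge L^{-2}e^{(1+k)(\tau_+T-t)}.$$

Choose $\tau_-<\tau_1<\tau_2<\tau_3<\tau_+$, and put $x_i=2\sqrt{\tau_iT}$. For $x\ge1$, the upper tail of the component with precision $u$ lies between $e^{-2ut}/(Cx)$ and $Ce^{-2ut}$. It follows that
$$r\bar F_-(x_1)\to0,\qquad r\bar F_+(x_3)\to\infty.$$
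Take $f_1=f_{x_2,\alpha,\delta_{u_0}}$. Then $F_1(x_1)\to0$ and $F_1(x_3)\to1$.

**Testing argument.** Suppose that, along a subsequence, an estimator $\tilde c$ has bounded expected excess risk under $f_+$. Then $\mathbb P_+(\tilde c\le x_3)\to0$. By Lemma 6.1, $\mathbb P_-(\tilde c>x_3)\to1$.

Under $f_-$, its expected risk is therefore at least $1-o(1)$, whereas $R^*\le R(x_1)\to0$. This proves that $\mathcal E_n\to1$.

**Monotonicity.** For either pair, Lemma 2.1(c) gives
$$(\log\Lambda)'(x)=\bar u(x)\ell_\alpha(x)-u_0\ell_\alpha(x-x_2)+O(1),\qquad u_0\le\bar u(x)\le1.$$
For $x\ge0$ this is at least $u_0x_2-C$. For $x<0$ it equals
$$(1+\alpha^2)\{u_0x_2-(\bar u(x)-u_0)|x|\}+O(1).$$
On $[-x_2,0]$, the expression in braces is at least $(2u_0-1)x_2=kx_2$.

For $x<-x_2$, the factor $\Phi(\alpha\sqrt u\,x)$ is nonincreasing in $u$. So (15) and $H_\pm(\{u_0\})\ge w$ give
$$(\bar u(x)-u_0)|x|\le C|x|e^{-(\kappa-k)(t-\tau_-T)},$$
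which tends to zero uniformly. Thus $(\log\Lambda)'\ge kx_2-C>0$ everywhere. ∎

### 6.3 The exact exponent of the estimation error

**Theorem 6.3 (Minimax error of the cutoff).** *Let $1<M\le A$, $2\le m\le\infty$ and $r=n^\beta$ with $0<\beta<\gamma$. With $\rho$ given by (1) or (2),*
$$\mathcal D_n=n^{-\rho(\beta)+o(1)}.$$
*The estimator $\hat c$ attains this exponent without using $M$. The lower bound persists when $f_1$ is a known normal density and the control location and a prescribed shape $\alpha\in[0,A]$ are known.*

*Proof.* **Upper bound.** Work on $\Omega_n$, with a pair in $\mathcal P_n$. By (14), the fitted pair also satisfies the hypothesis of Lemma 3.1. Lemma 2.1(a) and $h(\hat f_1,f_1)\to0$ give $|\hat\xi_1-\xi_1|\le C$. Thus
$$|\hat c-\xi_1|\le C,\qquad r\hat f_0(\hat c)=\hat f_1(\hat c)\asymp1.$$
The slope estimate in Lemma 3.1 yields
$$\sqrt L\,|\hat c-c^*|\le C\Big|\log\frac{\Lambda(\hat c)}r\Big|\le C\sum_{i=0}^1\Big|\log\frac{\hat f_i(\hat c)}{f_i(\hat c)}\Big|.$$

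By (13), condition (6) holds for $f_0$ and $\hat f_0$ at $\hat c$. Proposition 5.2 bounds the control term by $n^{-\rho(\beta)+o(1)}$. After translation by $\xi_1$ and enlargement of $A$, the same proposition with exponent zero bounds the case term by $n^{-1/2+o(1)}$.

These bounds hold along arbitrary sequences of pairs and of outcomes in $\Omega_n$, so they are uniform. The complement of $\Omega_n$ contributes at most $2Le^{-L^4/2}$.

**Construction for the lower bound.** It suffices to treat $M<2$. The case $M\ge2$ then follows by restricting to $\mathcal F_2(M')$ and letting $M'\uparrow2$.

Let $x_*>0$ solve $rf_*(x_*)=\phi(1)$. Then $t_*=x_*^2/4=\beta L/2+O(1)$. Use Section 6.1 with $w=0$ and the following choices.

- If $m<\infty$, take $S(z)=e^{-kz}$ and $z_0=0$, and put $I=J=k$.
- If $m=\infty$, fix $a\in(a_\beta,k)$. Take $\kappa>k$ so close to $k$ that $\beta\{1-J_\kappa(a)\}<1$, and put $I=I_\kappa(a)$ and $J=J_\kappa(a)$. In Lemma 4.3(c), choose $T=t_*+o(L)$ with $z_T\ge t_*$, which is possible because $z_T/T\to1$. Put $z_0=z_T-t_*$.

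In both cases $\beta(1-J)<1$ and
$$|S(t_*+z_0)|=e^{-It_*}n^{o(1)},\qquad \sup_{t\ge t_*}|S(t+z_0)|\le e^{-It_*}n^{o(1)}.\tag{16}$$
The coefficient bounds give
$$\|\sigma\|+\frac{f_{|\sigma|}(x_*)}{f_*(x_*)}\le C\varepsilon\sum_j|b_j|e^{(1-p_j)t_*}\le n^{\{\beta(1-J)-1\}/2+o(1)}\to0.$$
So Lemma 6.1 applies, and $f_\pm(x_*)/f_*(x_*)\to1$.

If $\alpha>0$, then Lemma 2.2, (12) and (16) give
$$|f_\sigma(-x_*)|\le e^{-\alpha^2t_*}n^{o(1)}|f_{0,0,\sigma}(x_*)|.$$
Hence $|f_\sigma(x_*)|\ge|f_{0,0,\sigma}(x_*)|$, which is also true for $\alpha=0$. Using (12) again, with $I<1$ and $|\sigma(\mathbb R)|\le C\varepsilon$, we find
$$\Big|\log\frac{f_+(x_*)}{f_-(x_*)}\Big|\ge\varepsilon e^{(1-I)t_*}n^{o(1)}=n^{-(1-\beta+\beta I)/2+o(1)}.\tag{17}$$

**Separation of the cutoffs.** Let $f_1(x)=\phi(x-\xi_1)$, with $\xi_1=x_*+1+o(1)$ chosen so that $f_1(x_*)=rf_-(x_*)$. By Lemma 2.1(c), $r\bar F_\pm(x_*)\to0$, while $r\bar F_\pm(x_*-\delta)\to\infty$ for every fixed $\delta>0$. Both optimal risks therefore tend to $\Phi(-1)\in(0.1,0.9)$, and both pairs belong to $\mathcal P_n$.

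By Lemma 3.1 and (17), their cutoffs satisfy $c_-^*=x_*$ and
$$|c_+^*-c_-^*|\ge n^{-(1-\beta+\beta I)/2+o(1)}.$$
Le Cam's two-point bound and Lemma 6.1 give $\mathcal D_n\ge(\tfrac12-o(1))|c_+^*-c_-^*|$. This proves the result for $m<\infty$. For $m=\infty$, use $I_\kappa(a)\le I_k(a)$ and let $a\downarrow a_\beta$. ∎

**Remark 6.4 (Exactly skew-normal controls).** If $M=1$, then on $\Omega_n$ both $f_0$ and $\hat f_0$ lie in $\mathcal F_2(M')$ for every $M'>1$. The upper-bound proof shows that $\hat c$ has error at most $n^{-1/2+o(1)}$ on $\mathcal P_n$ for every $\beta$.

Confidence intervals cannot adapt in this way. In the construction for $m=2$ in Theorem 6.3, the density $f_-$ is exactly skew-normal. Fix $M>1$ and $\beta<\gamma$, with the exponents (1). An interval with 95% coverage over $\mathcal P_n$ must contain both $c_-^*$ and $c_+^*$ with probability at least $0.9-o(1)$ under $f_-$. Its length is then at least $n^{-\rho(\beta)+o(1)}$.

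## 7. Conclusions

In the bounded SMSN classes with $M>1$, root-$n$ cutoff estimation does not extend to cost–prevalence ratios that grow as a power of the sample size. Theorem 6.3 gives the exact loss in the exponent. Theorem 6.2 identifies the power beyond which, in the worst case, a calibration sample gives no advantage over ignoring the marker.

For $M<2$, reliable decisions remain possible for some ratios polynomially larger than $n$. This range is strictly smaller for unrestricted mixing than for any fixed number of components. For $M\ge2$ it disappears, even with two components. In all cases, ignorance of $M$ costs nothing in the exponent.

### Limitations and extensions

The results concern $r=n^\beta$ and do not conflict with the fixed-ratio theorem of de Paula et al. (2026). We have not determined the subpolynomial factors or the behaviour at $\beta=\gamma$. The estimator uses global likelihood maximisation, and its computation is not addressed.

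The upper bounds require bounded shape and compactly supported mixing laws. The lower bounds apply to every larger class, including the full SMSN family. They do not apply to the skew-$t$ submodel taken alone, whose mixing law has a prescribed form and unbounded support.
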